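# Order-free monotone rearrangement of regression estimates for two or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of several variables can be made increasing by rearranging it in one variable after another. The result depends on the order of the variables, and the usual remedy, averaging over all orders, changes the distribution of the function. We construct a monotone rearrangement of continuous functions on $[0,1]^d$ which commutes with all permutations of the variables. It preserves the distribution, commutes with increasing transformations of the response, and increases neither $L^p$-distances ($1\le p\le\infty$) nor the coordinatewise modulus of continuity. It belongs to a family of operators which has the $d!$ successive rearrangements as limiting cases. The operators are uniform limits of algebraic shifting on finer and finer grids, and the grid versions are computed by Gaussian elimination. We also determine the first order behaviour of rearranged kernel-type estimates in two situations: at points where the regression function has positive partial derivatives, and for a constant regression function with uniform design and homoscedastic errors.

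AMS Subject Classification: 62G08, 62G20, 26D15, 05E45
Keywords and Phrases: multivariate nonparametric regression, order restricted inference, nondecreasing rearrangement, algebraic shifting, Pólya–Szegő inequality

## 1 Introduction

Consider the regression model

$$Z=m(X)+\varepsilon, \tag{1.1}$$

where $X$ takes values in $Q=[0,1]^d$ and $m$ is known to be increasing in every argument. An unconstrained estimate $\hat m$ will usually violate this restriction, and it is convenient to correct it afterwards by an operator $T$ which maps continuous functions to bounded increasing functions. For $d=1$ one can use the increasing rearrangement [see Dette et al. (2006)]. For $d\ge2$, Dette and Scheder (2006) apply a smoothed rearrangement to each variable in turn. Without the smoothing, their operator is

$$S=S_d\cdots S_2S_1, \tag{1.2}$$

where $S_i$ is the increasing rearrangement in $x_i$ with the other variables fixed. This operator is also studied in analysis [see Blozinski (1981) or Barza et al. (2004)]. Dette and Scheder show that it preserves all $L^p$-norms (their Theorem 2.4). They then observe that the estimate depends on the order of isotonization, and they suggest averaging over the orders (their Remark 2.5). Chernozhukov et al. (2009) proved that both $S$ and the average weakly reduce the estimation error, and the average is the monotonizing operator adopted by Chen et al. (2021).

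Averaging, however, gives up the preservation of norms, and it makes the fit depend on the scale of the response. For example, monotonizing a probability and monotonizing its log-odds no longer give the same result. This suggests three requirements on $T$.

* **(A)** *No increase of the error:* $\|Tf-m\|_1\le\|f-m\|_1$ for every continuous increasing $m$.
* **(B)** *No preferred scale:* $T(\varphi\circ f)=\varphi\circ Tf$ for every continuous strictly increasing $\varphi:\mathbb R\to\mathbb R$.
* **(C)** *No preferred order:* $T(f\circ\tau)=(Tf)\circ\tau$ for every permutation $\tau$ of the coordinates.

The operator $S$ satisfies (A) and (B). The average over all orders and least squares isotonization satisfy (A) and (C). The envelope $x\mapsto\max_{y\le x}f(y)$, which underlies the estimates of Mukarjee and Stern (1994), satisfies (B) and (C). We are not aware of any earlier discussion of whether all three can hold, and on a finite grid they cannot (Remark 2.7).

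The purpose of this paper is to show that on the cube they can, in every dimension. The operator we construct also shares with $S$ the contraction of all $L^p$-distances, $p\ge1$, and the control of moduli of continuity and of Dirichlet integrals.

The construction uses the coloured algebraic shifting of Babson and Novik (2006), a variant of Kalai's shifting [see Kalai (2002) and Kalai et al. (2016)]. In statistical terms, a level set of $\hat m$ is regarded as a fractional factorial design and is replaced by the index set of the lowest-order saturated model which it identifies. This is the selection rule of Pistone and Wynn (1996) and Berstein et al. (2010), with generic contrasts in place of polynomials. The discrete operation is therefore not new. Our contribution is to show that it does not increase moduli of continuity, that the way ties are broken matters only up to one grid cell, and that it has a continuum limit. The limit is the required rearrangement.

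The operator and its properties are described in Section 2. Section 3 contains the asymptotic theory, and Section 4 gives an algorithm and two explicit examples. All proofs are deferred to the Appendix.

## 2 An order-free monotone regression estimate

Throughout, "increasing" means nondecreasing in every coordinate, and $\lambda$ is Lebesgue measure on $Q$. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$ and $[N]=\{1,\dots,N\}$. For a continuous function $f$ on $Q$, or a function on a grid, and for $\delta\in[0,\infty)^d$, let

$$f^\delta(x)=\max\{f(y): |y_i-x_i|\le\delta_i\text{ for all }i\},\qquad \omega_f(\delta)=\max_x\big(f^\delta(x)-f(x)\big).$$

The first lemma shows that any solution of our problem has to be a rearrangement.

**Lemma 2.1.** *If $T$ satisfies (A) and (B), then $Tf$ and $f$ have the same distribution under $\lambda$ for every $f\in C(Q)$.*

We first work on a grid $G=[N_1]\times\dots\times[N_d]$. For each $i$, let $\Theta^{(i)}$ be a real $N_i\times N_i$ matrix with columns $\theta^{(i)}_1,\dots,\theta^{(i)}_{N_i}$. We assume that these matrices are *generic*, that is, all their entries together are algebraically independent over $\mathbb Q$. The functions

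$$\theta_p(x)=\prod_{i=1}^d\theta^{(i)}_{p_i}(x_i),\qquad p\in G,$$

form a basis of $\mathbb R^G$.

A *term order* is a translation invariant total order $\prec$ on $\mathbb Z^d$ with $0\prec e_i$ for all $i$. It *refines* a weight vector $a\in(0,\infty)^d$ if $a\cdot p<a\cdot q$ implies $p\prec q$. For $A\subset G$ and $g:G\to\mathbb R$ define

$$\Delta A=\big\{p\in G:\ \theta_p|_A\notin\operatorname{span}\{\theta_q|_A: q\in G,\ q\prec p\}\big\}, \tag{2.1}$$

$$R_\prec g(p)=\min\{t: p\in\Delta\{g\le t\}\}. \tag{2.2}$$

Neither depends on the choice of the generic matrices. The monotonization of a continuous function $f$ on $Q$, in particular of $f=\hat m$, now takes three steps.

* **Step 1** *(discretization)*
 Put $f_N(p)=f(p/N)$ for $p\in[N]^d$.

* **Step 2** *(shifting of the level sets)*
 Choose a term order $\prec$ refining $a$, and let $R_{a,N}f(x)=R_\prec f_N(p)$, where $p_i=\max(1,\lceil Nx_i\rceil)$.

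* **Step 3** *(refinement of the grid)*
 Let $R_af=\lim_{N\to\infty}R_{a,N}f$. For equal weights write $R=R_{\mathbf 1}$.

Part (a) of the next lemma is standard for algebraic shifting. Part (c) is the counterpart of a known description of lexicographic standard monomials [see Cerlienco and Mureddu (1995) and Felszeghy et al. (2006)]. A *lower set* is a set whose complement has an increasing indicator function.

**Lemma 2.2.** *Let $\prec$ be a term order.*

*(a) The map $\Delta$ preserves cardinality and inclusion, its values are lower sets, and it fixes lower sets. Hence $R_\prec g$ is an increasing function obtained by permuting the values of $g$. The operator $R_\prec$ fixes increasing functions, preserves pointwise inequalities and commutes with increasing transformations.*

*(b) If $g$ is increasing in $x_i$, then $R_\prec$ acts separately on each section $x_i=\mathrm{const}$, as the operator belonging to the restriction of $\prec$ to the other coordinates.*

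*(c) If $\prec$ is the lexicographic order with $p_1$ most significant, then $R_\prec g$ is obtained by sorting $g$ in the directions $1,2,\dots,d$ in turn.*

Thus successive isotonization is the special case of (2.2) which corresponds to the lexicographic order. The next two lemmas are the main tools for passing to other orders.

**Lemma 2.3.** *For every term order and every $k\in\mathbb N_0^d$ we have $(R_\prec g)^k\le R_\prec(g^k)$. In particular, $\omega_{R_\prec g}(k)\le\omega_g(k)$.*

**Lemma 2.4.** *If $G=[N]^d$ with $N\ge2$, and the term orders $\prec$ and $\prec'$ refine the same weight vector, then*

$$\max_G|R_\prec g-R_{\prec'}g|\le2\,\omega_g(\mathbf 1).$$

No term order is symmetric in the coordinates, but the weight vector $\mathbf 1$ is. By Lemma 2.4, the remaining asymmetry disappears as the grid is refined.

**Theorem 2.5.** *Let $a\in(0,\infty)^d$. For every $f\in C(Q)$ the functions $R_{a,N}f$ converge uniformly to a limit $R_af$, which does not depend on the term orders chosen in Step 2. For $f,g\in C(Q)$ the following statements hold.*

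*(i) $R_af$ is continuous and increasing, and $R_af=f$ if $f$ is increasing.*

*(ii) $R_af$ has the same distribution as $f$, and $R_a(\varphi\circ f)=\varphi\circ R_af$ for every continuous increasing $\varphi$.*

*(iii) If $f\le g$, then $R_af\le R_ag$. For arbitrary $f,g$ and every convex $\psi:\mathbb R\to\mathbb R$,*

$$\int_Q\psi(R_af-R_ag)\,d\lambda\le\int_Q\psi(f-g)\,d\lambda .$$

*In particular, $\|R_af-R_ag\|_p\le\|f-g\|_p$ for $1\le p\le\infty$.*

*(iv) $\omega_{R_af}(\delta)\le\omega_f(\delta)$ for all $\delta\in[0,\infty)^d$. If $f$ is Lipschitz and $\Lambda:\mathbb R^d\to\mathbb R$ is convex and even in each coordinate, then*

$$\int_Q\Lambda(\nabla R_af)\,d\lambda\le\int_Q\Lambda(\nabla f)\,d\lambda .$$

*(v) If $f$ is increasing in $x_i$, then $R_af$ is obtained by applying the $(d-1)$-dimensional operator with weights $(a_j)_{j\ne i}$ to each section $x_i=\mathrm{const}$.*

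*(vi) The operator $R=R_{\mathbf 1}$ commutes with all permutations of the coordinates. Hence it satisfies (A), (B) and (C).*

By (iv), a variable on which $f$ does not depend does not enter $R_af$. By (v), no values are moved along a variable in which $f$ is already increasing. The next result identifies the successive procedures as limiting cases of the family.

**Theorem 2.6.** *Let $\delta_j=(a_{j+1}+\dots+a_d)/a_j$, with $\delta_d=0$, and assume that $\delta_j<1$ for all $j$. Then for every $f\in C(Q)$*

$$\|R_af-S_d\cdots S_1f\|_\infty\le2\,\omega_f(\delta).$$

*In particular, $R_af\to Sf$ uniformly if $a=(1,\epsilon,\dots,\epsilon^{d-1})$ and $\epsilon\to0$.*

**Remark 2.7.** For $d,N\ge2$, no operator on the grid $[N]^d$ satisfies (A), (B) and (C). Lemma 2.1 holds on the grid with the same proof. The function which is $0$ at $\mathbf 1$ and $2\cdot\mathbf 1$ and is $1$ elsewhere would therefore give a permutation invariant lower set with two points, and there is no such set.

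On the other hand, Step 3 can be omitted in practice. By Lemmas 2.3 and 2.4, the operator $R_{\mathbf 1,N}$ already respects moduli of continuity on the grid and satisfies (C) up to an error of at most $2\omega_f(\mathbf 1/N)$.

**Remark 2.8.** We do not claim that $R$ is the only operator with the properties in Theorem 2.5, and the proof gives no rate of convergence in Step 3. Like the unsmoothed one-dimensional rearrangement, $R$ preserves Hölder and Lipschitz conditions, but its output need not be differentiable or strictly increasing.

## 3 Asymptotic theory

Let $\hat m_n$ be a sequence of estimates with continuous paths on $Q$. By Theorem 2.5, the estimate $R_a\hat m_n$ is at least as close as $\hat m_n$ to a continuous increasing $m$ in every $L^p$-norm, $p\ge1$, for every sample. The first result shows that limit laws at regular points are also retained.

**Theorem 3.1.** *Let $m$ be continuous and increasing. Assume that $m$ has continuous positive partial derivatives near an interior point $x$ of $Q$. Assume further that, in probability, $\hat m_n\to m$ uniformly on $Q$ and $\nabla\hat m_n\to\nabla m$ uniformly on a neighbourhood of $x$. Then for every $a\in(0,\infty)^d$*

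$$P\big(R_a\hat m_n(x)=\hat m_n(x)\big)\to1 .$$

Under these assumptions, asymptotic normality of $\hat m_n(x)$ carries over with the same bias and variance, whatever the weights.

The situation is different if $m$ is flat [see Dette et al. (2026) for rearrangements in one variable]. Let $F_a$ be the distribution function of $a\cdot U$, where $U$ is uniform on $Q$, and let $\Phi$ be the standard normal distribution function.

**Theorem 3.2.** *Let $m$ be constant, $c_n>0$ and $s>0$. Assume that, for every finite set of distinct interior points, the values of $c_n(\hat m_n-m)$ at these points converge in distribution to independent $\mathcal N(0,s^2)$ variables. Then for every $a\in(0,\infty)^d$ and every interior point $x$*

$$c_n\big(R_a\hat m_n(x)-m\big)\xrightarrow{\ P\ }s\,\Phi^{-1}\big(F_a(a\cdot x)\big). \tag{3.1}$$

**Remark 3.3.** The assumption of Theorem 3.2 holds with $c_n=\sqrt{nh^d}$ for the Nadaraya–Watson estimate under standard conditions. It suffices that the design is uniform, the errors are i.i.d. with finite fourth moment and independent of the design, the kernel is a continuous compactly supported density which is positive at $0$, and $h\to0$, $nh^d/\log n\to\infty$.

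In this case the weights matter to first order, and $R$ converts pure noise into a function of $x_1+\dots+x_d$. The size of the noise is not reduced. By Lemma 2.1 this is unavoidable under (A) and (B), and we do not claim that $R$ has a smaller risk than the average over orders.

## 4 Computation and examples

### 4.1 An algorithm

Form the matrix $(\theta_p(x))$, with the rows $x$ listed by increasing value of $g$ and the columns $p$ listed according to $\prec$. Go through the rows in this order. From row $x$, subtract multiples of earlier reduced rows until its first nonzero entry lies in a column $p$ which has not yet been used, and set $R_\prec g(p)=g(x)$. After the rows in a set $A$ have been treated, the used columns form $\Delta A$, so the output is (2.2).

On $[N]^d$ this takes $O(N^{3d})$ exact arithmetic operations, which is considerably more than sorting. The generic entries may be replaced by independent uniform random integers in $[M]$. The output is correct whenever $N^d$ specific minors, each of degree at most $dN^d$, do not vanish. By the lemma of Schwartz (1980), the probability of an error is at most $dN^{2d}/M$.

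### 4.2 Two examples

**Example 4.1.** Let $d=2$, $N=3$ and $a=\mathbf 1$. The following arrays show a function $g$, the average of its two successive rearrangements, and $R_\prec g$:

$$\begin{pmatrix}1&2&3\\2&3&1\\3&1&2\end{pmatrix},\qquad\begin{pmatrix}1&1.5&2\\1.5&2&2.5\\2&2.5&3\end{pmatrix},\qquad\begin{pmatrix}1&1&2\\1&2&3\\2&3&3\end{pmatrix}.$$

Each successive rearrangement depends only on the variable which was sorted first. The average is symmetric, but it has different values from $g$. The last array is symmetric and has the same values as $g$.

**Example 4.2.** Let $f(x)=-\cos 2\pi(x_1+\dots+x_d)$. Then $Sf(x)=-\cos\pi x_1$. The average over all orders is $-d^{-1}\sum_i\cos\pi x_i$, whose variance is that of $f$ divided by $d$. In contrast,

$$R_af(x)=-\cos\big(\pi F_a(a\cdot x)\big). \tag{4.1}$$

In particular, $R_a=R_b$ only if $a$ and $b$ are proportional.

## 5 Appendix: Proofs

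For $A,D\subset G$, let $r(A,D)$ be the rank of the matrix $(\theta_p(x))_{x\in A,\,p\in D}$. A *relabelling* is a bijection of $G$ which permutes the levels of each coordinate separately. Every minor of the matrix is an integer polynomial in the entries of the $\Theta^{(i)}$, which gives the first two of the following facts.

* **(R1)** $r(A,D)$ is the same for all generic choices. It is at least the rank obtained when the $\Theta^{(i)}$ are replaced by arbitrary complex matrices.
* **(R2)** $r(\sigma A,\sigma'D)=r(A,D)$ for all relabellings $\sigma,\sigma'$.
* **(R3)** Adding a point to $A$ or to $D$ increases $r(A,D)$ by $0$ or $1$.

Write $p\in\mathrm{cl}_A(D)$ if $r(A,D\cup\{p\})=r(A,D)$. Then $p\notin\Delta A$ if and only if $p\in\mathrm{cl}_A\{q:q\prec p\}$. Moreover,

$$|\Delta A\cap D|=r(A,D)\quad\text{for every initial segment $D$ of }(G,\prec). \tag{5.1}$$

A *$p$-contrast* is a vector $v\in\mathbb R^G$ with $\langle v,\theta_p\rangle=1$ and $\langle v,\theta_q\rangle=0$ for all $q\prec p$. By linear algebra, $p\in\Delta A$ if and only if some $p$-contrast is supported in $A$.

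### 5.1 Proof of Lemma 2.1.

Apply (A) with a large positive constant and with a large negative constant in place of $m$. This gives $\int Tf=\int f$. By (B), it follows that $\int\varphi(Tf)=\int\varphi(f)$ for all continuous strictly increasing $\varphi$. On a bounded interval every polynomial is a difference of two such functions, so the distributions coincide. $\square$

### 5.2 Proof of Lemma 2.2.

We have $|\Delta A|=r(A,G)=|A|$, and the description by contrasts shows that $\Delta$ preserves inclusion. Hence $\{R_\prec g\le t\}=\Delta\{g\le t\}$ for all $t$.

Suppose that $p\notin\Delta A$ and $p+e_i\in G$. Let $\sigma$ exchange the levels $p_i$ and $p_i+1$ of the $i$th coordinate. By (R2), $p+e_i\in\mathrm{cl}_A\{\sigma q:q\prec p\}$. For $q\prec p$ we have $\sigma q\preceq q+e_i\prec p+e_i$. Thus $p+e_i\notin\Delta A$, and $\Delta A$ is a lower set.

For the remaining statements write $x=(x_1,x')$, and let $\Delta'$ be the operation in the last $d-1$ coordinates. Let $B_j$ be the set of all $x'$ for which the fibre $\{x_1:(x_1,x')\in A\}$ has at least $j$ points. We claim that

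$$\Delta A=\bigcup_j\ \{j\}\times\Delta'B_j \tag{5.2}$$

in each of two cases:

* ($\alpha$) every fibre of $A$ is an initial interval;
* ($\beta$) $p_1<q_1$ implies $p\prec q$.

Let $v'$ be a $p'$-contrast supported in $B_j$. All minors of $\Theta^{(1)}$ are nonzero. Hence, for $x'\in B_j$, there is a unique vector $w_{x'}$ supported on the first $j$ points of the fibre with $\langle w_{x'},\theta^{(1)}_l\rangle=0$ for $l<j$ and $\langle w_{x'},\theta^{(1)}_j\rangle=1$. The vector $v(x)=w_{x'}(x_1)v'(x')$ is supported in $A$, and

$$\langle v,\theta_q\rangle=0\quad\text{if }q_1<j,\qquad\langle v,\theta_q\rangle=\langle v',\theta_{q'}\rangle\quad\text{if }q_1=j.$$

Now let $q_1>j$. In case ($\beta$) we have $q\succ(j,p')$. In case ($\alpha$) the vector $w_{x'}$ does not depend on $x'$, so $\langle v,\theta_q\rangle\neq0$ forces $q'\succeq p'$, and again $q\succ(j,p')$. Thus $v$ is a $(j,p')$-contrast. This proves the inclusion $\supset$ in (5.2), and both sides have $|A|$ elements.

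For $d=1$ we have $\Delta A=[\,|A|\,]$. Case ($\alpha$), which holds equally for any other coordinate, gives (b). By induction on $d$ it also shows that lower sets are fixed. Case ($\beta$) gives (c) by induction on $d$, since the $B_j$ are the sections of $A$ after sorting in the first direction. $\square$

### 5.3 Proof of Lemma 2.3.

Let $(\eta^{(i)}_j)_j$ be the basis dual to $(\theta^{(i)}_j)_j$, and let $(\eta_p)$ be the corresponding product basis. The entries of a matrix and of its inverse generate the same field, so a system of bases is generic if and only if the dual system is. Put

$$U_p=\theta_p+\operatorname{span}\{\theta_q:q\prec p\},\qquad V_p=\eta_p+\operatorname{span}\{\eta_q:q\succ p\}.$$

Then $V_p$ is the set of $p$-contrasts, and $p\notin\Delta A$ if and only if some $u\in U_p$ vanishes on $A$. Therefore

$$R_\prec g(p)=\max_{u\in U_p}\ \min_{u(x)\ne0}g(x)=\min_{v\in V_p}\ \max_{v(x)\ne0}g(x). \tag{5.3}$$

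Assume $N_1\ge2$ and let $G^-=[N_1-1]\times[N_2]\times\dots\times[N_d]$. On $G^-$ define

$$\overline g(x)=\max\{g(x),g(x+e_1)\},\qquad\underline g(x)=\min\{g(x),g(x+e_1)\}.$$

We show that for $p\in G^-$

$$R_\prec g(p+e_1)\le R_\prec\overline g(p),\qquad R_\prec\underline g(p)\le R_\prec g(p). \tag{5.4}$$

For a vector $b\in\mathbb R^{N_1}$ consider the difference operator

$$L_bu(x)=b(x_1)\,u(x+e_1)-b(x_1+1)\,u(x),\qquad x\in G^-,$$

which acts on the first tensor factor and annihilates $b$. If $L_bu(x)\ne0$, then $u(x)\ne0$ or $u(x+e_1)\ne0$.

First take $b=\theta^{(1)}_1$, and set $\theta^-_j=L_b\theta^{(1)}_{j+1}$ for $j\in[N_1-1]$. Consider the entries of these vectors, the entries of $b$, and the numbers $\theta^{(1)}_j(1)$ with $j\ge2$. These are $N_1^2$ numbers from which $\Theta^{(1)}$ can be recovered rationally. Hence the $\theta^-_j$, together with $\Theta^{(2)},\dots,\Theta^{(d)}$, are generic, and we may use them to compute $R_\prec$ on $G^-$.

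We have $L_b\theta_q=0$ if $q_1=1$, and $L_b\theta_q=\theta^-_{q-e_1}$ otherwise. Since $\prec$ is translation invariant, $L_b$ maps $U_{p+e_1}$ into the set $U^-_p$ belonging to $G^-$. Let $u$ attain the maximum in (5.3) at $p+e_1$. Then $\overline g\ge R_\prec g(p+e_1)$ on the support of $L_bu$, which gives the first inequality in (5.4).

Next take $b=\eta^{(1)}_{N_1}$, and set $\eta^-_j=L_b\eta^{(1)}_j$ for $j\in[N_1-1]$. For the same reason these vectors form a generic basis, which we use as the dual basis on $G^-$. Now $L_b\eta_q=0$ if $q_1=N_1$, and $L_b\eta_q=\eta_q^-$ otherwise. So $L_b$ maps $V_p$ into $V_p^-$. If $v$ attains the minimum in (5.3) at $p$, then $\underline g\le R_\prec g(p)$ on the support of $L_bv$. This gives the second inequality.

Put $h=g^{e_1}$, so that $\overline g\le\underline h$. By (5.4), for $p\in G^-$,

$$R_\prec g(p+e_1)\le R_\prec\overline g(p)\le R_\prec\underline h(p)\le R_\prec h(p).$$

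Since $R_\prec g$ is increasing and $R_\prec g\le R_\prec h$, we obtain $(R_\prec g)^{e_1}\le R_\prec(g^{e_1})$. This inequality is trivial if $N_1=1$, and the same argument applies to every coordinate. The general case follows by induction from $g^{k+e_i}=(g^k)^{e_i}$.

Finally, $g^k\le g+\omega_g(k)$ yields $(R_\prec g)^k\le R_\prec g+\omega_g(k)$. $\square$

### 5.4 Proof of Lemma 2.4.

Let $k$ have positive integer entries, let $p\notin\Delta A$, and assume $p+k\in G$. Let $\sigma$ be the relabelling which exchanges the levels $p_i$ and $p_i+k_i$ in every coordinate $i$. By (R2),

$$p+k\in\mathrm{cl}_A\{\sigma q:q\prec p\}. \tag{5.5}$$

Moreover,

$$(\sigma q)_i=p_i+k_i\ \text{ if }q_i=p_i,\qquad(\sigma q)_i\le q_i\ \text{ otherwise}. \tag{5.6}$$

If $\prec$ refines $a$ and $q\prec p$, then $a\cdot q\le a\cdot p$, and the second case in (5.6) occurs for at least one $i$. Consequently

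$$p+k\in\mathrm{cl}_A\big\{q: a\cdot q\le a\cdot(p+k)-\min_i a_ik_i\big\}. \tag{5.7}$$

All points of the set in (5.7) precede $p+k$ in every term order refining $a$. Applying this to the level sets of $g$, we get

$$R_\prec g(p)\le R_{\prec'}g(p+k)\qquad\text{whenever }p,\ p+k\in G. \tag{5.8}$$

If $k_i<N$ for all $i$, every $y\in G$ satisfies $p\le y\le p+k$ for some $p$ with $p,p+k\in G$. By Lemma 2.3 and (5.8),

$$R_\prec g(y)\le R_\prec g(p)+\omega_g(k)\le R_{\prec'}g(p+k)+\omega_g(k)\le R_{\prec'}g(y)+2\omega_g(k). \tag{5.9}$$

Take $k=\mathbf 1$ and interchange the two orders. $\square$

### 5.5 Proof of Theorem 2.5.

For $A\subset Q$ put $A_N=\{p\in[N]^d:p/N\in A\}$.

*The ranks converge.* We show that

$$\rho(A,D)=\lim_{N\to\infty}N^{-d}\,r(A_N,D_N) \tag{5.10}$$

exists whenever $A$ and $D$ have boundaries of measure zero. The argument is a blow-up of the kind used for noncommutative ranks [see Derksen and Makam (2017)].

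Fix $n$ and let $k=\lfloor N/n\rfloor$. Replace each point of $A_n$ and of $D_n$ by the corresponding block of $k^d$ points in $[nk]^d\subset[N]^d$, and call the resulting sets $A'$ and $D'$. On the first $nk$ levels, specialize the $i$th matrix to $\Theta^{(i)}\otimes I_k$, with $\Theta^{(i)}$ generic of size $n$. Then (R1) gives

$$r(A',D')\ge k^d\,r(A_n,D_n).$$

Let $\epsilon_n$ be the total volume of the closed cells of the $n$-grid which meet the boundary of $A$ or of $D$. Then $\epsilon_n\to0$. As $N\to\infty$, each of the sets $A'\setminus A_N$ and $D'\setminus D_N$ has at most $(\epsilon_n+o(1))N^d$ points. By (R3),

$$\liminf_{N\to\infty}N^{-d}r(A_N,D_N)\ge n^{-d}r(A_n,D_n)-2\epsilon_n .$$

Taking the upper limit in $n$ proves (5.10).

*The functions converge.* Fix any choice of term orders refining $a$, one for each $N$. The functions $R_{a,N}f$ are uniformly bounded, and by Lemma 2.3 they are asymptotically equicontinuous. Hence every subsequence has a further subsequence which converges uniformly to a continuous function.

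Suppose that two subsequences have different limits $g$ and $\tilde g$. We may assume that $\tilde g(x)<t<g(x)$ for some interior point $x$ and some $t$ with $\lambda\{f=t\}=0$. The set $A=\{f\le t\}$ then has a boundary of measure zero.

Choose $\epsilon>0$ such that the closed cube $K$ with centre $x$ and half-side $3\epsilon$ lies in the interior of $Q$, and $\tilde g<t<g$ on $K$. Let $\kappa=\epsilon\min_ia_i$ and

$$H=\{y\in Q:a\cdot y\le a\cdot x-\kappa/2\}.$$

Let $B$ be a closed cube with centre $x$ and half-side at most $\epsilon$, so small that $|a\cdot y-a\cdot x|<\kappa/2$ on $B$. Then $B\cap H=\emptyset$.

Take $N$ large in the first subsequence, and put $k=\lceil\epsilon N\rceil\mathbf 1$. For $p\in B_N$ the point $(p-k)/N$ lies in $K$, so $p-k\notin\Delta A_N$. By (5.7), $p\in\mathrm{cl}_{A_N}(H_N)$. Therefore $r(A_N,H_N\cup B_N)=r(A_N,H_N)$, and

$$\rho(A,H\cup B)=\rho(A,H).$$

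For large $N$ in the second subsequence we have $B_N\subset\Delta A_N$, and all points of $H_N$ precede all points of $B_N$. If the points of $B_N$ are added to $H_N$ in increasing order, each of them raises the rank by one. Therefore

$$\rho(A,H\cup B)=\rho(A,H)+\lambda(B).$$

This is a contradiction, so the sequence converges. Alternating between two choices of term orders shows that the limit does not depend on the choice.

*Properties (i), (ii), (v) and (vi).* Statements (i), (ii) and (v), and the preservation of pointwise inequalities, follow from Lemma 2.2 by uniform convergence. For (v), note that $R_\prec$ preserves inequalities and commutes with the addition of constants. It is therefore a contraction in the supremum norm, which allows us to replace a section at a grid level by a nearby section.

If $\tau$ permutes the coordinates, then $r(\tau A,\tau D)=r(A,D)$ by (R1). Hence $R_\prec(g\circ\tau)=(R_{\prec'}g)\circ\tau$, where $\tau p\prec'\tau q$ means $p\prec q$. If $\prec$ refines $\mathbf 1$, so does $\prec'$. This proves (C) for $R$. Requirements (A) and (B) follow from (i)–(iii).

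*Property (iii).* We follow the argument of Crandall and Tartar (1980). For $c\in\mathbb R$,

$$(R_af-R_ag-c)_+\le R_a\max(f,g+c)-R_a(g+c).$$

Integration and (ii) give $\int(R_af-R_ag-c)_+\le\int(f-g-c)_+$. The functions $R_af-R_ag$ and $f-g$ also have the same integral. On a compact interval, every convex $\psi$ is a uniform limit of sums of an affine function and positive multiples of functions $(\,\cdot-c)_+$. The assertion follows.

*Property (iv).* Apply Lemma 2.3 with $k_i=\lfloor N\delta_i\rfloor$ and use $(f_N)^k\le(f^\delta)_N$. In the limit we get

$$(R_af)^\delta\le R_a(f^\delta), \tag{5.11}$$

which implies the bound for the modulus of continuity.

It is a known principle that an inclusion such as (5.11) leads to a Pólya–Szegő inequality [see Bianchi et al. (2024), and Melbourne (2018) for the use of sup-convolutions]. Here the argument is short. Let $f$ be Lipschitz, so that $R_af$ is Lipschitz as well. For finitely many $\delta^{(j)}\in[0,\infty)^d$ and $c_j\in\mathbb R$ put

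$$T_\epsilon f=\max_j\big(f^{\epsilon\delta^{(j)}}+\epsilon c_j\big),\qquad\Lambda_0(z)=\max_j\Big(\sum_i\delta^{(j)}_i|z_i|+c_j\Big).$$

By (5.11) and the preservation of inequalities, $T_\epsilon R_af\le R_aT_\epsilon f$. Therefore

$$\int(T_\epsilon R_af-R_af)\le\int(T_\epsilon f-f).$$

The quotient $(T_\epsilon f-f)/\epsilon$ is bounded and tends to $\Lambda_0(\nabla f)$ almost everywhere as $\epsilon\downarrow0$, and the same holds for $R_af$. This proves the inequality for $\Lambda_0$. Every convex $\Lambda$ which is even in each coordinate is an increasing limit of such functions, and monotone convergence completes the proof. $\square$

### 5.6 Proof of Theorem 2.6.

Let $k_j=\lfloor N\delta_j\rfloor+1$, with $N$ so large that all $k_j<N$. Then

$$a_jk_j>N\sum_{i>j}a_i.$$

Let $\sigma$ be as in Section 5.4. For $q\ne p$, let $j$ be the first coordinate in which $q$ and $p$ differ. By (5.6), the points $\sigma q$ and $p+k$ agree in the coordinates before $j$, and $(\sigma q)_j\le q_j$.

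If $q$ precedes $p$ lexicographically, then $q_j<p_j$, and so

$$a\cdot(p+k-\sigma q)\ge a_jk_j-N\sum_{i>j}a_i>0.$$

If instead $a\cdot q\le a\cdot p$, then $a_j(q_j-p_j)\le N\sum_{i>j}a_i<a_jk_j$. Hence $(\sigma q)_j<p_j+k_j$, and $\sigma q$ precedes $p+k$ lexicographically.

By (5.5), inequality (5.8) therefore holds in both directions between the lexicographic order and any term order refining $a$. By (5.9), the two rearrangements of $f_N$ differ by at most $2\omega_f(k/N)$.

By Lemma 2.2(c), the lexicographic rearrangement is the operator $S$ applied to the step function of $f_N$. It converges uniformly to $Sf$, because each $S_i$ is a contraction in the supremum norm. Let $N\to\infty$. $\square$

### 5.7 Proof of Theorem 3.1.

The envelopes $x\mapsto\min_{y\ge x}f(y)$ and $x\mapsto\max_{y\le x}f(y)$ are continuous and increasing, and they enclose $f$. By Theorem 2.5(i) and (iii),

$$\min_{y\ge x}f(y)\le R_af(x)\le\max_{y\le x}f(y). \tag{5.12}$$

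Choose a cube $K$ with centre $x$ and half-side $\epsilon$ on which the gradients converge uniformly and all partial derivatives of $m$ exceed some $c>0$. With probability tending to one, $\hat m_n$ is increasing on $K$ and $\|\hat m_n-m\|_\infty<c\epsilon/2$.

If $y\le x$ and $y\notin K$, then $y\le x-\epsilon e_i$ for some $i$, so $m(y)\le m(x)-c\epsilon$. On the event just described, the upper bound in (5.12) for $f=\hat m_n$ therefore equals $\hat m_n(x)$. The lower bound is treated in the same way. $\square$

### 5.8 Proof of Theorem 3.2.

We need the rank of a random set of rows. The following lemma is an instance of the symmetry argument for erasure channels of Kudekar et al. (2017) and Kumar et al. (2016). We include the proof for completeness.

**Lemma 5.1.** *Let $B$ contain each point of $[k]^d$ independently with probability $\alpha$. Then, uniformly in $D\subset[k]^d$ and $\alpha\in[0,1]$,*

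$$k^{-d}E\,r(B,D)-\min(\alpha,k^{-d}|D|)\to0\qquad(k\to\infty).$$

*Proof.* Fix a point $e$, and let $\gamma(\alpha)$ be the probability of the increasing event that row $e$ lies in the span of the rows in $B\setminus\{e\}$, with columns restricted to $D$. By (R2), $\gamma$ does not depend on $e$. Differentiation in $\alpha$ gives

$$k^{-d}E\,r(B,D)=\int_0^\alpha(1-\gamma),\qquad\int_0^1(1-\gamma)=k^{-d}|D|. \tag{5.13}$$

Let $I_y$ be the probability that the point $y\ne e$ is pivotal for the event. The covariance of the indicator of the event with that of $\{y\in B\}$ is $\alpha(1-\alpha)I_y$. Bessel's inequality thus gives $\alpha(1-\alpha)\sum_yI_y^2\le1/4$.

The event is invariant under the relabellings which fix $e$, and their orbits outside $e$ have at least $k-1$ points. Hence

$$\max_yI_y\le\big(4\alpha(1-\alpha)(k-1)\big)^{-1/2}.$$

By Talagrand (1994), there is an absolute constant $c>0$ such that the probability $\gamma$ of any increasing event under independent Bernoulli($\alpha$) variables satisfies

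$$\gamma'\ge c\,\gamma(1-\gamma)\log(1/\max_yI_y).$$

Integrating over $[\epsilon,1-\epsilon]$ and then letting $\epsilon\to0$ shows that $\int_0^1\gamma(1-\gamma)\to0$, uniformly in $D$.

Since $\gamma$ is increasing, its $L^1$-distance from the indicator of some interval $(\alpha_0,1]$ is at most $2\int_0^1\gamma(1-\gamma)$. The second identity in (5.13) gives $\alpha_0=k^{-d}|D|+o(1)$, and the first one gives the assertion. $\square$

Let $D=\{y\in Q:a\cdot y\le b\}$, $W\in C(Q)$ and $A=\{W\le t\}$. The set $D_N$ is an initial segment. By (5.1) and uniform convergence,

$$\lambda(\{R_aW\le t\}\cap D)\ge\limsup_{N\to\infty}N^{-d}r(A_N,D_N). \tag{5.14}$$

Fix $k$ and let $N=kl$. In each coordinate, split the column levels into the $l$ groups $\{j,j+l,\dots,j+(k-1)l\}$. Split the row levels uniformly at random into $l$ ordered groups of size $k$, independently for the different coordinates. Specialize each $\Theta^{(i)}$ to be block diagonal with respect to these groups, with generic blocks.

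The Kronecker product then has $l^d$ diagonal blocks. Since $D$ is a lower set, the part of $D_N$ in each block contains a copy of $D_k$. By (R1), $r(A_N,D_N)$ is at least the sum over the blocks of $r(\text{part of }A_N,D_k)$.

Take expectations and let $l\to\infty$. The rescaled row levels of a block converge in distribution to independent uniform variables $U^{(i)}_j$ on $[0,1]$, where $i\in[d]$ and $j\in[k]$. Put $U_p=(U^{(1)}_{p_1},\dots,U^{(d)}_{p_d})$. The rank $r(\{p:W(U_p)<t\},D_k)$ is lower semicontinuous in these variables, so (5.14) gives

$$\lambda(\{R_aW\le t\}\cap D)\ge k^{-d}E_U\,r\big(\{p\in[k]^d:W(U_p)<t\},D_k\big). \tag{5.15}$$

Apply this to $W_n=c_n(\hat m_n-m)$, and note that $R_aW_n=c_n(R_a\hat m_n-m)$. Put $\alpha=\Phi(t/s)$ and choose $b$ with $F_a(b)=\alpha$, so that $\lambda(D)=\alpha$. The points $U_p$ are almost surely distinct and interior. By assumption, the random set in (5.15) therefore converges in distribution to the set $B$ of Lemma 5.1. Letting first $n\to\infty$ and then $k\to\infty$, we obtain

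$$\liminf_{n\to\infty}E\,\lambda(\{R_aW_n\le t\}\cap D)\ge\alpha .$$

On the other hand, $E\,\lambda\{R_aW_n\le t\}=E\,\lambda\{W_n\le t\}\to\alpha$. The expected measure of the symmetric difference of $\{R_aW_n\le t\}$ and $D$ thus tends to zero.

Let $x$ be an interior point. If $a\cdot x<b$ and $R_aW_n(x)>t$, the symmetric difference contains $\{y\in D:y\ge x\}$, which has positive measure. Hence $P(R_aW_n(x)\le t)\to1$ if $a\cdot x<b$. In the same way this probability tends to $0$ if $a\cdot x>b$. Since $t$ is arbitrary, (3.1) follows. $\square$

### 5.9 Verification of the examples.

Identify the levels with residues modulo $N$. Let $J$ be a set of consecutive residues, and let $E_J=\{x:x_1+\dots+x_d\in J\}$. Specialize every $\Theta^{(i)}$ to the Fourier matrix with entries $\zeta^{xq}$, where $\zeta=e^{2\pi\mathrm i/N}$. Parametrize $E_J$ by $x_1,\dots,x_{d-1}$ and the sum $j\in J$. Then

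$$\theta_q(x)=\zeta^{\,q_dj}\prod_{i<d}\zeta^{(q_i-q_d)x_i}.$$

Columns from different cosets $C$ of the diagonal subgroup of $(\mathbb Z/N)^d$ are orthogonal. The columns within one coset reduce to a Vandermonde matrix with $|J|$ rows and distinct nodes. By (R1) and (R2), for every relabelling $\sigma$,

$$r(E_J,D)\ge\sum_C\min\big(|J|,\,|C\cap\sigma D|\big). \tag{5.16}$$

In Example 4.1 the level sets $\{g\le1\}$ and $\{g\le2\}$ are of the form $E_J$ with $|J|=1$ and $|J|=2$. The initial segments $\{q_1+q_2\le3\}$ and $\{q_1+q_2\le4\}$ meet every coset in one and two points, respectively. By (5.1) and (5.16), they are the shifted level sets.

In Example 4.2 let $A=\{f\le t\}$ with $|t|<1$. Then $A_N=E_J$ with $|J|/N\to\lambda(A)$. Choose $D=\{y\in Q:a\cdot y\le b\}$ with $\lambda(D)=\lambda(A)$, and let $\sigma$ be a uniformly distributed relabelling.

Any two points of a coset differ in all coordinates. Hence $|C\cap\sigma D_N|/N$ has mean $N^{-d}|D_N|$ and variance $O(1/N)$. Taking expectations in (5.16) gives $\rho(A,D)\ge\lambda(A)$.

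By (5.14) and Theorem 2.5(ii), the sets $\{R_af\le t\}$ and $D$ agree up to a null set. The quantile function of $f$ is $u\mapsto-\cos\pi u$, and (4.1) follows by continuity. $\square$
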